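# APERTURE: EXACT NEAREST-NEIGHBOR REFINEMENT WITH AN OPTIMAL α log α SPEEDUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nearest-neighbor search ends with a refinement phase that selects the $k$ closest of $N$ candidates in $\mathbb R^d$. When the energy beyond the first $m$ coordinates decays as $e^{-\alpha m/d}$, PANORAMA performs this phase exactly at a stated expected cost of $C\cdot Nd/\alpha$ coordinate reads, where $C$ is the logarithm of an inverse distance margin. We show that this $\alpha$-fold speedup can be exceeded, and we determine the optimum. Our method, APERTURE, stores each vector in an explicit orthonormal basis and lets the query choose which coordinates to read. It is deterministic and exact. For bounded $C$, it lowers the leading cost to $O(Nd/(\alpha\log\alpha))$. For growing $C$, it replaces the coefficient $C$ by $(1+o(1))U(C)$, where
$$U(C)=C+\ln\alpha-\sqrt{\ln^2\alpha+2C\ln\alpha}.$$
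We prove a lower bound with the same leading constant for all linear transforms and all adaptive, randomized, exact algorithms. The guarantees cover out-of-distribution queries, and a version with a larger constant holds on every input.

## 1 INTRODUCTION

Neural embeddings have thousands of dimensions, and verifying the candidates returned by an index can dominate query time. Much of their energy, however, lies in a few directions. PANORAMA (Schlomer et al., 2025) rotates these directions to the front, scans each candidate in order, and stops once a Cauchy–Schwarz bound excludes it. Its main theorem states an expected cost of $C\cdot Nd/\alpha$ under exponential compaction at rate $\alpha$. A later revision adopts PCA, which minimizes the expected tail energy at every level, and retains the $Nd/\alpha$ law.

Such a scan touches about $d/\alpha$ coordinates of a typical candidate and leaves the rest idle. We use the idle coordinates to hold many different combinations of the informative ones. Each read then comes with a choice among nearly $\alpha$ alternatives, and that choice is worth about $\ln\alpha$ nats of information about the query. Our contributions are as follows.

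- **A lower expected cost.** In PANORAMA's setting and cost measure, we reduce the coefficient from $C$ to $U(C)\le C^2/(C+2\ln\alpha)$. For bounded $C$, the speedup over brute force rises from order $\alpha$ to order $\alpha\log\alpha$ (Theorem 2).
- **A guarantee on every input.** The same law bounds the cost of each candidate, up to a constant factor, with no distributional assumption (Theorem 3).
- **Optimality.** No exact algorithm that reads linearly transformed coordinates improves the leading constant. Neither a change of basis alone nor a change of reading order alone improves on $C$ (Theorem 4).
- **An explicit transform.** The transform is orthogonal and needs no training beyond the compacting basis. Coordinates are selected by rounding (Theorem 5).

## 2 RELATED WORK

**Exact refinement** by partial distances underlies BOND (de Vries et al., 2002), STEPWISE (Kashyap & Karras, 2011) and PANORAMA, the closest prior work. BOND and PDX-BOND (Kuffo et al., 2025) already order coordinates by the query. Our best-first schedule follows the multi-step search of Seidl & Kriegel (1998).

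**Probabilistic refinement** includes ADSampling (Gao & Long, 2023) and CEOs (Pham, 2020). CEOs reads the random projections on which the query is most extreme and gains a logarithmic factor in variance. It is the nearest precedent for our source of savings, but its answers may be wrong. Balasubramanian et al. (2026) and Bhandari et al. (2026) separate query-dependent from query-independent reading when estimating inner products from quantized records.

**Access–redundancy tradeoffs** save reads by storing extra linear combinations, an idea going back to Arlazarov et al. (1970). Ramkumar et al. (2023) use covering codes and a stored coordinate sum to answer quantized linear queries, and Li & Wootters (2025) treat approximate recovery. We borrow the codebook and the checksum, along with multistage quantization (Juang & Gray, 1982) and the dilation of a contraction (Halmos, 1950). Our construction makes each read serve as both an exact coordinate and a codeword, and fits the codebook inside a $d\times d$ orthogonal matrix.

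**Sparse approximation** lower bounds commonly count the subspaces that a dictionary can span (Temlyakov, 1998; Fletcher et al., 2006; Akçakaya & Tarokh, 2007). We use this method and extend it to adaptive refinement algorithms that also know each candidate's norm.

## 3 APERTURE: DISTANCE COMPUTATION

**Problem 1** ($k$NN refinement). *Given $q,x_1,\dots,x_N\in\mathbb R^d$, return $k$ indices with the smallest values of $D_i=\|q-x_i\|^2$.*

Let $\tau$ be the $k$th smallest $D_i$. As in PANORAMA, Cost is the total number of stored coordinates read. Our upper bounds also charge for repeated reads.

We express all vectors in a given compacting basis, such as the PCA basis. We write $v_{\le m}$ for the first $m$ coordinates of $v$ and $v_{>m}$ for the rest, padded with zeros as needed. Fix rates $\alpha_x\ge\alpha_q\ge0$ for candidates and queries, and put
$$\alpha=\frac{\alpha_x+\alpha_q}{2},\qquad r=\frac d\alpha,\qquad a=\ln\alpha,\qquad w_m=e^{-\alpha_xm/(2d)},\qquad p_m=e^{-\alpha_qm/(2d)}.$$
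Then $p_mw_m=e^{-m/r}$. Define the norms
$$\|v\|_X=\max_{0\le m<d}\frac{\|v_{>m}\|}{w_m},\qquad \|v\|_Q=\max_{0\le m<d}\frac{\|v_{>m}\|}{p_m}.$$
For an orthogonal matrix $T$, APERTURE stores $Tx$, $\|x\|$ and $\|x\|_X$.

**Definition 1** (Read plan). *Let $\mathrm{err}(\lambda)=e^{-\lambda}$ for $\lambda<\alpha$, and $\mathrm{err}(\lambda)=0$ otherwise. A $\lambda$-plan for $q$ is a vector $c\in\mathbb R^d$ such that*
$$|\langle q,x\rangle-\langle c,Tx\rangle|\le \mathrm{err}(\lambda)\,\|q\|_Q\|x\|_X\quad\text{for all }x\in\mathbb R^d.$$
*Its size is its number of nonzero entries.*

Evaluating a plan costs one read per nonzero entry. Given $\lambda_0>0$, let $c_j$ be a plan for $\lambda_j=2^j\lambda_0$. *Stage $j$* computes
$$\mathsf{LB}^j(x)=\|q\|^2+\|x\|^2-2\langle c_j,Tx\rangle-2\,\mathrm{err}(\lambda_j)\|q\|_Q\|x\|_X.$$

**Algorithm 1** APERTURE

1. Run stage 0 on every candidate, and put the candidates in a heap keyed by their bounds.
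2. Remove a candidate with the smallest key. Let $j$ be its latest stage.
3. If $\lambda_j\ge\alpha$, output it. Otherwise run stage $j+1$ on it and reinsert it with the new key.
4. Repeat from line 2 until $k$ candidates have been output.

**Theorem 1** (Correctness and pruning). *Algorithm 1 solves Problem 1 on every input. It runs stage $j+1$ on $x_i$ only if*
$$D_i-\tau\le4e^{-\lambda_j}\|q\|_Q\|x_i\|_X.$$

## 4 THEORETICAL GUARANTEES

We now state the cost of APERTURE and the matching lower bound. All proofs are in the appendices.

**Notation.** Throughout, $N\ge2k$ and $d\ge\alpha\ln\alpha$, that is, $r\ge a$. Without the latter condition, a speedup of $\alpha\ln\alpha$ would mean less than one read per candidate. For $\lambda>0$, let $U(\lambda)$ be the solution $u\in(0,\lambda)$ of
$$(\lambda-u)^2=2au,\qquad\text{namely}\qquad U(\lambda)=\lambda+a-\sqrt{a^2+2a\lambda}.\tag{1}$$

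We use the four assumptions of PANORAMA in the following precise form.

- **A1.** *Energy compaction:* $\|(x_i)_{>m}\|\le w_m\|x_i\|$ and $\|q_{>m}\|\le p_m\|q\|$ for all $i,m$.
- **A2.** *Granularity:* coordinates can be read one at a time.
- **A3.** *Gaussian distances:* the $D_i$ are independent with common law $\mathcal N(\mu,\sigma^2)$ conditioned on an interval containing $[\mu-\Delta,\mu+\Delta]$, where $\Delta=\sigma\sqrt{2\ln(N/k)}$.
- **A4.** *Bounded norms:* $\|q\|,\|x_i\|\le R$.

A1 is the inequality used in PANORAMA's proof. Some conditioning in A3 is unavoidable, since $0\le D_i\le4R^2$. The margin enters through
$$C=\ln(4R^2/\Delta).$$

**The baseline.** This $C$ is at most the coefficient derived in the proof of PANORAMA's Theorem 2. That proof then rescales the data by $\beta$ to make the coefficient 1, taking $\sigma$ to $\beta\sigma$. However, $\sigma$ is the standard deviation of *squared* distances and becomes $\beta^2\sigma$, so $C$ is scale invariant. Theorem 4(ii) confirms that the factor $C$ cannot be removed for PANORAMA. We therefore compare against $C\cdot Nd/\alpha$.

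**Theorem 2** (Complexity). *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $\alpha\ge C_\varepsilon$ and A1–A4 hold, then APERTURE, with an explicit $T$ and $\lambda_0$, satisfies*
$$\mathbb E[\mathrm{Cost}]\le(1+\varepsilon)\,U(\max\{C,C_\varepsilon\})\,\frac{Nd}{\alpha}+5kd.$$
*In particular, for bounded $C$,*
$$\mathbb E[\mathrm{Cost}]=O\!\left(\frac{Nd}{\alpha\ln\alpha}+kd\right).$$

A term of order $kd$ is also paid by PANORAMA, which evaluates $k$ distances in full. Since $\alpha_q$ may be anything in $[0,\alpha_x]$, the theorem equally improves PANORAMA's out-of-distribution bound, including for queries with no compaction.

The choice of $\lambda_0$ in Theorem 2 uses the value of $C$. At the price of a constant factor, we need neither this value nor A1, A3 and A4.

**Theorem 3** (Arbitrary inputs). *For all sufficiently large $\alpha$, APERTURE with an absolute constant $\lambda_0$ satisfies, on every input,*
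$$\mathrm{Cost}=O\!\left(\sum_{i=1}^N\min\left\{d,\ \frac d\alpha\cdot\frac{\Lambda_i^2}{\Lambda_i+\ln\alpha}\right\}\right),\qquad \Lambda_i=\max\left\{1,\ \ln\frac{4\|q\|_Q\|x_i\|_X}{D_i-\tau}\right\}.$$
*The summand is taken to be $d$ when $D_i\le\tau$.*

For the lower bound, a *linear-access algorithm* fixes a real matrix $\Phi$ with $d$ columns and at most $d\ln\alpha$ rows. It receives $q$ and all $\|x_i\|$ for free, and reads entries of the vectors $\Phi x_i$. It may be adaptive and randomized, and $\Phi$ may be tuned to the input distribution. It must always answer correctly on inputs satisfying A1 and A4.

This class contains PANORAMA, whose tail energies follow from the norm and the prefix already read. It contains APERTURE, since $\|x\|_X=\|x\|$ under A1.

**Theorem 4** (Optimality). *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Whenever $C_\varepsilon\le C\le\alpha$, each statement below holds on some input distribution that satisfies A1–A4 with this value of $C$.*

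*(i) Every linear-access algorithm has*
$$\mathbb E[\mathrm{Cost}]\ge(1-\varepsilon)\,U(C)\,\frac{(N-k)d}{\alpha}.$$

*(ii) Every linear-access algorithm that reads entries in one fixed order, or that has $\Phi=I$, has*
$$\mathbb E[\mathrm{Cost}]\ge(1-\varepsilon)\,C\,\frac{(N-k)d}{\alpha}.$$

Suppose that $N\ge k\alpha\ln\alpha$, so that $kd\le Nd/(\alpha\ln\alpha)$. Theorems 2 and 4 then show that the optimal worst-case expected cost is asymptotic to $U(C)Nd/\alpha$ as $C\to\infty$ with $C\le\alpha$. Table 1 lists the regimes.

Table 1: Coefficient of $Nd/\alpha$ as $\alpha\to\infty$.

| Regime | PANORAMA | APERTURE (optimal) |
|---|---|---|
| $C$ a sufficiently large constant | $\Theta(1)$ | $\Theta(1/\ln\alpha)$ |
| $1\ll C\ll\ln\alpha$ | $C$ | $C^2/(2\ln\alpha)$ |
| $C=\ln\alpha$ | $C$ | $(2-\sqrt3)\,C$ |
| $\ln\alpha\ll C\le\alpha$ | $C$ | $C$ |

## 5 CONSTRUCTING THE ORTHOGONAL TRANSFORM

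A prefix scan gives $\lambda$-plans of size about $r\lambda$. Our upper bounds follow from shorter plans.

**Theorem 5** (Short plans). *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $\alpha\ge C_\varepsilon$, there is an explicit orthogonal $T$, depending only on $d,\alpha_x,\alpha_q,\varepsilon$, such that every query has a $\lambda$-plan of size at most $(1+\varepsilon)\,r\,U(\lambda)$ for every $\lambda\ge C_\varepsilon$.*

### 5.1 CODED COORDINATES

We describe the idea here and prove the theorem in Appendix A. Coordinates near position $j$ contribute to an inner product at scale $e^{-j/r}$. To reach error $e^{-\lambda}$, we therefore need about $\lambda-j/r$ nats of the query's $j$th entry.

Suppose we make $ur$ reads. Their real coefficients can reproduce the first $ur$ entries of the query. The remaining entries need about $r(\lambda-u)^2/2$ nats in total, while the choice of rows supplies about $ura$ nats. Equating these quantities gives (1).

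To use both resources at once, we take rows of the form $f+\theta\psi$, where $f$ is a leading coordinate vector, $\psi$ is a codeword on later coordinates, and $\theta$ is small. The coefficient $\langle q,f\rangle+\gamma/\theta$ produces both $\langle q,f\rangle f$ and $\gamma\psi$. It also produces an unwanted term $(\gamma/\theta)f$, and one checksum row cancels these terms for a whole group of reads. Finally, we make the rows orthonormal by extending them into the last coordinates, where the data has exponentially little energy.

### 5.2 MEMORY FOOTPRINT AND QUERY OVERHEAD

APERTURE stores $d+2$ numbers per vector. A query needs $O(\log\alpha)$ plans. Those with $\lambda\le\alpha/6$ take $O(d)$ operations each, and the at most four others take one matrix–vector product each. Planning thus costs $O(d^2)$, the same order as PANORAMA's query transform. Each read costs one multiply-add, and each stage after the first adds $O(\log N)$ heap work for the candidate concerned.

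## 6 CONCLUSION

Under exponential energy compaction, the optimal coefficient for exact refinement from linear measurements is $U(C)$, and an orthogonal transform attains it. For a small constant relative margin, the optimal speedup is $\Theta(\alpha\log\alpha)$. These results are asymptotic and concern coordinate reads. We have not optimized the thresholds $C_\varepsilon$ and make no claim about running times on current datasets. The lower bound does not cover nonlinear codes or algorithms that are allowed to err.

## APPENDIX LAYOUT

1. **Transform** (Appendix A): proof of Theorem 5.
2. **Complexity** (Appendix B): proofs of Theorems 1–3.
3. **Optimality** (Appendix C): proof of Theorem 4.

## A THEORETICAL ANALYSIS OF THE TRANSFORM

### SETUP

We use the standard bound $(2\pi e/n)^{n/2}$ on the volume of the unit ball of $\mathbb R^n$, and the following properties of $U$.

**Lemma 1.** *For $\lambda>0$ and $t\ge1$:*

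*(a) $\dfrac{\lambda^2}{2(\lambda+a)}\le U(\lambda)\le\dfrac{\lambda^2}{\lambda+2a}$, and $U(\lambda)\ge\lambda-\sqrt{2a\lambda}$.*

*(b) $tU(\lambda)\le U(t\lambda)\le t^2U(\lambda)$.*

*(c) $rU(\lambda)\ge aU(\lambda)=\frac12(\lambda-U(\lambda))^2\ge\frac14\min\{\lambda,a\}^2$.*

*Proof.* We have $U(\lambda)=\lambda^2/H(\lambda)$ with $H(\lambda)=\lambda+a+\sqrt{a^2+2a\lambda}$. The inequalities $\lambda+2a\le H(\lambda)\le2(\lambda+a)$ give the first part of (a). The second follows from (1) and $U(\lambda)\le\lambda$. Part (b) holds because $H$ increases and $H(\lambda)/\lambda$ decreases. Part (c) follows from (1), (a) and $r\ge a$. □

Fix an integer $h\ge2$. We construct plans of size $(1+O(1/h))\,rU(\lambda)$, with an absolute implied constant, whenever $\alpha$ and $\lambda$ are large in terms of $h$. Taking $h$ large then proves Theorem 5. By homogeneity, assume $\|q\|_Q=\|x\|_X=1$.

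### STEP 1: THE CODEBOOK

Put
$$n=\lfloor a/(h+2)\rfloor,\qquad G=\lceil hr/n\rceil,\qquad b=Gn.$$
For large $\alpha$ we have $a/(h+3)\le n\le r/h$. Hence
$$hr\le b\le(1+1/h)hr,\qquad G\le(1+O(1/h))\,h^2r/a.\tag{2}$$

Let $\mathcal V$ consist of the points of $e^{-h}n^{-1/2}\mathbb Z^n$ in the unit ball. Rounding each entry toward zero maps any point of the ball to a point of $\mathcal V$ at distance at most $e^{-h}$.

The grid cubes centered on $\mathcal V$ have disjoint interiors and lie in the ball of radius $1+e^{-h}/2$. Comparing volumes gives
$$|\mathcal V|\le\left(\sqrt{2\pi e}\,(1+e^{-h}/2)\,e^h\right)^n\le(5e^h)^n\le\alpha^{1-\eta},\qquad \eta=\frac{2-\ln5}{h+2}>0.$$

### STEP 2: THE DICTIONARY

Let $M=\lfloor a^2\rfloor b$. Split the first $M$ coordinates into consecutive *blocks* $\ell=0,1,\dots$ of length $b$. Split each block into *cells* $(g,\ell)$ of length $n$, for $1\le g\le G$. The cells with the same $g$ form *group* $g$.

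The parts of $q$ and $x$ from block $\ell$ onward have norms at most $p_{\ell b}$ and $w_{\ell b}$. By (2),
$$p_{\ell b}w_{\ell b}\le e^{-h\ell}.\tag{3}$$

For each integer *depth* $1\le L\le a^2$, set
$$u=U(hL),\quad \ell_0=\lfloor u/h\rfloor,\quad t=L-\ell_0,\quad \theta=e^{-hL},\quad S=\max\{n\ell_0,\ t(t+1)/2\}\le a^4.$$
Each group has $n\ell_0$ *head coordinates*, namely those in its cells with $\ell<\ell_0$. It also has $t(t+1)/2$ *digit positions* $(\ell,i)$, where $\ell_0\le\ell<L$ and $0\le i<L-\ell$. Assign the head coordinates to distinct *slots* in $\{1,\dots,S\}$, and separately do the same for the digit positions.

For slot $j$ of group $g$, define two vectors:

- $f_{g,j}$ is the unit vector of its head coordinate, or zero if it has none.
- For $v\in\mathcal V$, $\psi_{g,j}(v)$ is $p_{\ell b}e^{-hi}v$ placed in cell $(g,\ell)$, where $(\ell,i)$ is its digit position, or zero if it has none.

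The *atoms* of depth $L$ are
$$f_{g,j}+\theta\psi_{g,j}(v)\quad(g\le G,\ j\le S,\ v\in\mathcal V),\qquad\text{and}\qquad F_g=\sum_{j\le S}f_{g,j}\quad(g\le G).$$
Let $A$ be the $K\times M$ matrix whose rows are the atoms of all depths together with the unit vectors $e_1,\dots,e_M$.

Every row is supported in one group and has squared norm at most $a^4$. Each group has at most $3a^6\alpha^{1-\eta}$ rows. Since $A^\top A$ is block diagonal over groups, $\|A\|_{\mathrm{op}}^2\le3a^{10}\alpha^{1-\eta}$. Moreover $G\le b\le2hr$, so $K\le6ha^6\alpha^{-\eta}d$ and $M\le2ha^2d/\alpha$. For large $\alpha$, therefore,
$$\|A\|_{\mathrm{op}}^2\le\alpha,\qquad K+M\le d/h.\tag{4}$$

### STEP 3: THE ORTHOGONAL MATRIX

By (4), $B=(I-AA^\top/\alpha)^{1/2}$ is well defined and has operator norm at most 1. Take the first $K$ rows of $T$ to be
$$\big[\ \alpha^{-1/2}A\quad 0\quad B\ \big],$$
where $B$ acts on the last $K$ coordinates. These rows are orthonormal because $AA^\top/\alpha+B^2=I$. Add $M$ rows to complete them to an orthonormal basis of the space spanned by the first $M$ and last $K$ coordinates. The remaining rows are the *middle* unit vectors $e_j$, $M<j\le d-K$.

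Suppose $y\in\mathbb R^K$ has $\|y\|\le e^{3a^2}$, and let $c=(\sqrt\alpha\,y,0)\in\mathbb R^d$. Since $K\le d/2$ and $\alpha_x\ge\alpha$, we have $\|x_{>d-K}\|\le e^{-\alpha/4}$. Thus
$$|\langle c,Tx\rangle-\langle A^\top y,x\rangle|\le\sqrt\alpha\,e^{3a^2}e^{-\alpha/4}\le e^{-\alpha/5}.\tag{5}$$

### STEP 4: PLANS FOR $\lambda\le a^2$

Use the depth $L=\lfloor(1+1/h)\lambda/h\rfloor\le a^2$. For large $\lambda$,
$$\lambda\le hL\le(1+1/h)\lambda,\qquad 5L^{3/2}\theta\le e^{-\lambda}.\tag{6}$$

**Digits.** Let $q_{g,\ell}$ be the part of $q$ in cell $(g,\ell)$, and let $\gamma_g=\max_{\ell<L}\|q_{g,\ell}\|/p_{\ell b}$. Then
$$\sum_g\gamma_g^2\le\sum_{\ell<L}\sum_g\frac{\|q_{g,\ell}\|^2}{p_{\ell b}^2}\le L.\tag{7}$$
For each cell with $\ell_0\le\ell<L$, start from $z_0=q_{g,\ell}/(\gamma_gp_{\ell b})$, or from $z_0=0$ if $\gamma_g=0$. Round $z_i$ to $v_i\in\mathcal V$ and set $z_{i+1}=e^h(z_i-v_i)$. Every $z_i$ lies in the unit ball, so
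$$\Big\|q_{g,\ell}-\gamma_gp_{\ell b}\sum_{i<L-\ell}e^{-hi}v_i\Big\|\le\gamma_gp_{\ell b}e^{-h(L-\ell)}.\tag{8}$$
Write $\psi_{g,j}$ for $\psi_{g,j}(v)$ evaluated at the digit that belongs to this slot, and put $\psi_{g,j}=0$ if there is none.

**The plan.** Define $y$ by the following combination of $G(S+1)$ atoms:
$$A^\top y=\sum_g\left[\sum_{j\le S}\Big(\langle q,f_{g,j}\rangle+\frac{\gamma_g}\theta\Big)(f_{g,j}+\theta\psi_{g,j})-\frac{\gamma_g}\theta F_g\right].$$
By (6) and (7), $\|y\|\le1+e^{hL}\sqrt{(S+1)L}\le e^{3a^2}$. We take $c=(\sqrt\alpha\,y,0)$. On expanding, the checksum terms cancel and leave
$$A^\top y=q_{\le\ell_0b}+\sum_{g,j}\gamma_g\psi_{g,j}+\theta\sum_{g,j}\langle q,f_{g,j}\rangle\psi_{g,j}.\tag{9}$$

**Error.** The difference $\langle q,x\rangle-\langle c,Tx\rangle$ has four parts.

1. *Rounding.* By (7) and (8), the rounding error in block $\ell$ has norm at most $\sqrt L\,p_{\ell b}e^{-h(L-\ell)}$. By (3), it contributes at most $\sqrt L\,\theta$. All blocks together contribute at most $L^{3/2}\theta$.
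2. *Truncation.* The coordinates beyond $Lb$ contribute at most $\theta$, by (3).
3. *The last term of (9).* Apply Cauchy–Schwarz within each cell, using $\sum_ie^{-2hi}\le2$. Cells are disjoint and each head coordinate occurs at most once, so this term has norm at most $\sqrt2\,\theta\|q\|\le\sqrt2\,\theta$.
4. *Embedding.* By (5), this contributes at most $e^{-\alpha/5}\le\theta$.

The total is at most $5L^{3/2}\theta\le e^{-\lambda}$, so $c$ is a $\lambda$-plan.

**Size.** Let $t_0=(hL-u)/h$. Then $t\le t_0+1$, and (1) gives $t_0^2/2=au/h^2$. Lemma 1(c) gives $t_0\ge h$ for large $\alpha$ and $\lambda$. By (2),
$$G\,\frac{t(t+1)}2\le(1+2/h)^2\,G\,\frac{t_0^2}2\le(1+O(1/h))\,ru,\qquad G\le\frac{Gt_0^2}{h^2}=O(ru/h^2).$$
Also $Gn\ell_0=b\ell_0\le(1+1/h)ru$. Hence $G(S+1)\le(1+O(1/h))ru$. Finally, $u\le(1+1/h)^2U(\lambda)$ by (6) and Lemma 1(b).

### STEP 5: PLANS FOR $\lambda>a^2$

Here Lemma 1(a) gives $U(\lambda)\ge(1-\sqrt{2/a})\lambda$. It therefore suffices to find a plan of size $(1+O(1/h))r\lambda$.

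If $\lambda\le\alpha/6$, let $m=\lceil r(\lambda+1)\rceil\le d-K$. Represent $q_{\le m}$ using the unit rows of $A$ for coordinates up to $M$, and the middle rows of $T$ for the others. The size is at most $m$. By (5), the error is at most $e^{-\lambda-1}+e^{-\alpha/5}\le e^{-\lambda}$.

If $\lambda>\alpha/6$, let $m=\min\{d,\lceil r\lambda\rceil\}$ and $c=Tq_{\le m}$. The error is at most $e^{-\lambda}$, and it is zero when $\lambda\ge\alpha$. By (4), the size is at most $m+K+M\le(1+7/h)r\lambda$.

This completes the proof of Theorem 5. □

## B THEORETICAL ANALYSIS OF APERTURE'S COMPLEXITY

### STEP 1: PRUNING A SINGLE CANDIDATE

*Proof of Theorem 1.* Definition 1 gives
$$D_i-4\,\mathrm{err}(\lambda_j)\|q\|_Q\|x_i\|_X\le\mathsf{LB}^j(x_i)\le D_i.$$
When a candidate is output, its key equals its squared distance and is at most every remaining key. It is therefore a nearest remaining candidate.

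Until termination, the heap contains some candidate with $D_i\le\tau$, so every removed key is at most $\tau$. The left inequality above now gives the pruning claim. □

The plans of Theorem 5 have size at most $2rU(\lambda)\le2r\lambda$. The stages with $\lambda_j<\alpha$ thus cost at most $4r\alpha=4d$ together, and the final stage costs at most $d$. No candidate costs more than $5d$.

*Proof of Theorem 3.* Apply Theorem 5 with $\varepsilon=1/2$, and take $\lambda_0=\max\{2,C_{1/2}\}$. If $D_i>\tau$, Theorem 1 shows that the last stage of $x_i$ has $\lambda_j\le\max\{\lambda_0,2\Lambda_i\}\le\lambda_0\Lambda_i$. By Lemma 1(b), its total cost is at most
$$4rU(\lambda_0\Lambda_i)\le4\lambda_0^2\,rU(\Lambda_i).$$
Lemma 1(a) and the bound $5d$ finish the proof. □

### STEP 2: THE MARGIN DISTRIBUTION

**Lemma 2.** *Under A3, $\Pr(0<D_i-\tau\le z\Delta)\le14z$ for all $i$ and $z>0$.*

*Proof.* We may assume $z\le1/4$. Put $\rho=\Delta/\sigma>1$. Let $F$ be the distribution function of $D_i$, and let $\varphi$ be the standard normal density.

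The conditioning interval has Gaussian mass at least $1/2$. Hence the density of $D_i$ is at most $\rho/\Delta$ everywhere, and at most $(\rho/\Delta)e^{-\rho^2/32}\le3/\Delta$ below $\mu-\Delta/4$.

Let $\tau'$ be the $k$th smallest of the other $N-1$ distances. It is independent of $D_i$, and it equals $\tau$ whenever $D_i>\tau$. The variable $F(\tau')$ is a uniform order statistic with mean $k/N=e^{-\rho^2/2}$. Since $F(\mu-\Delta/2)\ge(\rho/4)\varphi(3\rho/4)$, Markov's inequality gives
$$\Pr(\tau'>\mu-\Delta/2)\le4\sqrt{2\pi}\,e^{-7\rho^2/32}/\rho\le11/\rho.$$
Conditioning on $\tau'$, we obtain
$$\Pr(\tau'<D_i\le\tau'+z\Delta)\le3z+(11/\rho)\,\rho z=14z.\qquad\square$$

### STEP 3: FINAL COMPLEXITY RESULT

*Proof of Theorem 2.* Apply Theorem 5 with accuracy $\delta=\varepsilon/8$. Let $\bar C=\max\{C,C_\varepsilon\}$, with $C_\varepsilon$ sufficiently large, and set $\lambda_0=(1+\delta)\bar C$.

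Almost surely exactly $k$ candidates have $D_i\le\tau$, and they cost at most $5kd$. By A1 and A4, $\|q\|_Q\|x_i\|_X\le R^2$. Any other candidate therefore reaches stage $j+1$ only if
$$0<D_i-\tau\le\Delta e^{C-\lambda_j}\le\Delta e^{-2^j\delta\bar C}.$$
By Lemma 2 and Lemma 1(b), the expected total cost of these candidates is at most
$$N(1+\delta)\,rU(\lambda_0)\Big(1+14\sum_{j\ge0}4^{j+1}e^{-2^j\delta\bar C}\Big).$$
For large $C_\varepsilon$ the last factor is at most $1+\delta$. The expression is then at most $(1+\delta)^4NrU(\bar C)\le(1+\varepsilon)NrU(\bar C)$. □

## C OPTIMALITY

We prove Theorem 4 by showing that a candidate with too few reads could have been the nearest neighbor. The construction hides part of each candidate's energy in directions orthogonal to the query. This lets us alter the candidate without changing its known norm.

### SETUP

Fix $\delta\in(0,1/4)$. All estimates below hold once $C$, and hence $\alpha$ and $r$, are large in terms of $\delta$. Put $\lambda=(1-\delta)C$. Let $u=U(\lambda)$ for part (i), and $u=(1-\delta)\lambda$ for part (ii). Define
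$$s=\lfloor(1-\delta)ru\rfloor,\qquad s'=s+\lceil r\rceil+3,\qquad m=\lfloor r\lambda\rfloor,\qquad \nu=w_{s'}/16.$$
In both cases $ru$ and $\lambda-u$ tend to infinity with $C$, by Lemma 1(c) in case (i). Hence
$$(1-2\delta)ru\le s\le ru-1,\qquad s'\le m\le d-1,\qquad m/(m-s)\le C.$$

In this appendix, coordinates are numbered $0,\dots,d-1$. If $v$ is supported on $\{1,\dots,m\}$ and $v_j=w_jy_j$, then
$$\|v\|_X\le\|y\|.\tag{10}$$
The same holds with $p_j$ and $\|\cdot\|_Q$.

If $1/2\le|\xi|\le3/4$, $v\perp e_0$ and $\|v\|_X\le1/4$, then the candidate $\xi e_0+v$ satisfies A1 and A4 with $R=1$. The analogous statement holds for queries.

### STEP 1: THE INPUT DISTRIBUTION

Let $\zeta\sim\mathcal N(0,I_m/(2m))$ be conditioned on $\|\zeta\|\le1$, an event of probability at least $1/2$. Set $\tilde q_j=p_j\zeta_j/4$ for $1\le j\le m$, with all other entries zero, and let $q=-\frac12e_0+\tilde q$.

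Let $\mu=4/3$, $\Delta=4e^{-C}\le1/5$ and $\sigma=\Delta/\sqrt{2\ln(N/k)}$. Draw the $D_i$ independently from $\mathcal N(\mu,\sigma^2)$ conditioned on $[\mu-\Delta,\mu+\Delta]$.

Let $W$ be the space of vectors supported on $\{1,\dots,s'\}$ and orthogonal to $q$. Almost surely $\dim W=s'-1$. Given $q$, draw independent uniform unit vectors $\omega_i\in W$, and set
$$x_i=\xi_ie_0+\nu\omega_i,\qquad \xi_i=\sqrt{D_i-\|\tilde q\|^2-\nu^2}-\tfrac12.$$
The radicand lies in $[1,25/16]$, so $\xi_i\in[1/2,3/4]$. Moreover $\|q-x_i\|^2=D_i$. By (10), the assumptions hold with $R=1$ and the prescribed $C$. This distribution does not depend on $\Phi$.

### STEP 2: NO SMALL SET OF ROWS APPROXIMATES THE QUERY

Call $q$ *hard* if the following holds for every set $J$ of at most $s$ rows that the algorithm could have read from one candidate. There is a vector $z$ supported on $\{1,\dots,m\}$ with
$$\Phi_Jz=0,\qquad\|z\|\le\frac{\nu}{2C^2},\qquad\|z\|_X\le\frac1{16},\qquad\langle q,z\rangle>\Delta.\tag{11}$$

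**Lemma 3.** *The query is hard with probability at least $1-\delta/2$.*

*Proof.* Fix $J$. For $y\in\mathbb R^m$ with $\|y\|\le1$, put
$$z_j=\min\{w_j,w_{s'}\}\,y_j/(32C^2).$$
Both norm conditions in (11) hold. There is an $s$-dimensional subspace $Y\subset\mathbb R^m$, independent of $q$, such that $y\perp Y$ implies $\Phi_Jz=0$.

Let $\beta_j=p_j\min\{w_j,w_{s'}\}$, and let $P$ be the orthogonal projection onto $Y^\perp$. The maximum of $\langle q,z\rangle$ over unit vectors $y\perp Y$ equals $\|P\operatorname{diag}(\beta)\zeta\|/(128C^2)$. Thus (11) has a solution unless
$$\|P\operatorname{diag}(\beta)\zeta\|\le512\,C^2e^{-C}.\tag{12}$$

The $\beta_j$ are nonincreasing. Since $\alpha_x\le2\alpha$, we have $w_{s'}/w_s\ge e^{-(r+4)/r}\ge e^{-2}$. Hence $\beta_j\ge e^{-2-j/r}$ for $j>s$.

Before conditioning, $P\operatorname{diag}(\beta)\zeta$ is Gaussian on $Y^\perp$. By Cauchy interlacing, its covariance has determinant at least $\prod_{j>s}\beta_j^2/(2m)$. We multiply its maximum density by the volume of the ball in (12), and pay a factor 2 for the conditioning. The probability of (12) is then at most
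$$2\prod_{j=s+1}^m\left(\sqrt{\frac{2em}{m-s}}\cdot\frac{512\,C^2e^{-C}}{\beta_j}\right)\le2\prod_{j=s+1}^me^{j/r-\lambda}\le2e^{-r(\lambda-u)^2/2}.\tag{13}$$
The first inequality uses $512e^2C^2\sqrt{2eC}\le e^{\delta C}$. The second uses $s+1\le ru$ and
$$\sum_{j=s+1}^m(\lambda-j/r)\ge\int_{s+1}^{r\lambda}(\lambda-v/r)\,dv.$$

*Part (i).* Pad $\Phi$ with zero rows if necessary. It suffices to consider sets of exactly $s$ rows. Since $s\ge ru/2$ and $au\ge1$, their number is at most
$$(e\,da/s)^s\le(2e\alpha a^2)^s\le e^{(1+\delta)as}\le e^{(1-\delta^2)rau}.$$
By (1), the last expression in (13) equals $2e^{-rau}$. The union bound is therefore $2e^{-\delta^2rau}$.

*Part (ii).* A fixed order requires only one set $J$, its first $s$ rows. If $\Phi=I$, only $J\cap\{1,\dots,m\}$ matters, which gives at most $2^m$ sets. In either case the union bound is at most $2^{r\lambda+1}e^{-\delta^2r\lambda^2/2}$.

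Both union bounds tend to zero as $C$ grows. □

### STEP 3: ADAPTIVE READS LEAVE ENERGY UNSEEN

Fix $i$. Condition on $q$, all the $D_j$, all $\omega_j$ with $j\ne i$, and the algorithm's random choices. Then $\|x_i\|$ is fixed, and each read of $x_i$ reveals one linear functional of $\omega_i$.

Follow the run through its first $s$ reads of $x_i$, or to its end if it makes fewer. Orthonormalize these functionals in $W$, skipping dependent ones, and extend them by a fixed rule to exactly $s$ orthonormal directions. Write $\omega_i=\omega'+\omega''$, where $\omega'$ is the projection onto their span.

Each direction is determined by the preceding inner products. Given those inner products, the unseen part of $\omega_i$ is uniform on a sphere in the remaining subspace. By induction, the $s$ inner products have the law of the first $s$ coordinates of a uniform unit vector in $\mathbb R^{s'-1}$. Therefore
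$$\|\omega''\|^2\sim\mathrm{Beta}\Big(\frac{\lceil r\rceil+2}2,\frac s2\Big),\qquad \mathbb E\|\omega''\|^{-2}=\frac{s+\lceil r\rceil}{\lceil r\rceil}\le2C.$$
Markov's inequality gives
$$\Pr(\|\omega''\|<1/C)\le2/C\le\delta/2.\tag{14}$$

### STEP 4: FINAL LOWER BOUND

Suppose that $q$ is hard, that $\|\omega''\|\ge1/C$, and that the algorithm makes at most $s$ reads of $x_i$, from the rows $J$. We show that it must output $i$.

Take $z$ from (11), and consider
$$v(t)=\nu\omega'+z+t\,\omega''/\|\omega''\|,\qquad0\le t\le2\nu.$$
Since $\|\omega'\|\le1-1/(2C^2)$, we have $\|v(0)\|\le\nu$. The triangle inequality then gives $\|v(2\nu)\|\ge\nu$. Choose $t$ with $\|v(t)\|=\nu$, and let $x'=\xi_ie_0+v(t)$. This vector has three properties.

- *It is a valid candidate.* The vector $v(t)-z$ lies in $W$ and has norm at most $3\nu$. By (10), $\|v(t)\|_X\le3/16+1/16=1/4$.
- *The algorithm cannot distinguish it from $x_i$.* We have $\|x'\|=\|x_i\|$. The difference $x'-x_i$ is $z$ plus a multiple of $\omega''$, and $\Phi_J$ annihilates both.
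- *It is strictly nearest.* Since $W\perp q$, we have $\|q-x'\|^2=D_i-2\langle q,z\rangle<\mu-\Delta$.

Replacing $x_i$ by $x'$ leaves the run unchanged, and correctness on the new input forces the algorithm to output $i$.

Only $k$ indices are output. By Lemma 3 and (14), the expected number of candidates that receive at most $s$ reads is therefore at most $k+\delta N$. Since $N\ge2k$,
$$\mathbb E[\mathrm{Cost}]\ge s(N-k-\delta N)\ge(1-2\delta)^2(N-k)\,ru.$$
In part (i), Lemma 1(b) gives $u\ge(1-\delta)^2U(C)$. In part (ii), $u=(1-\delta)^2C$. Taking $\delta=\varepsilon/6$ proves Theorem 4. □
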